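# Optimal Converses to Regenerative Tail Bounds for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_n$ be the sum of a real function over the regeneration blocks completed by time $n$, for a Markov chain started from a recurrent atom. Truncating the sums and lengths of the blocks and applying a bivariate Esscher transformation gives a bound $\mathbb P(Z_n\ge x)\le B(x)$ of Fuk–Nagaev type. We reverse this bound, with absolute constants, for every such chain and every $n$. If $x>0$, $0<\gamma\le1$ and $p=\mathbb P(Z_n>x)$, then
$$B\big((2+\gamma)x+5w\big)\le 264\,\big(8+\log(1/p)\big)\,p^\gamma ,$$
where $-w$ is a median of the running minimum of the accumulated block sums. The factor $2+\gamma$ is optimal for each $\gamma$. When the block sums are centered and at most $M$, the untruncated bound $e^{-I}$ is exact up to a shift of the level by $2M$ and a factor of order $1+I$. Both losses are optimal, even among finite chains.

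**AMS subject classification:** Primary 60E15, 60J05, Secondary 60F10, 60K05.

**Keywords and phrases:** Lower bounds, Markov chain, regenerative method, Esscher transformation.

## 1 Introduction

Let $X=(X_i)_{i\ge0}$ be a Markov chain with an atom $A$, that is, a set on which the transition probability does not depend on the current state. We write $\mathbb P$ for the law of the chain started in $A$, and assume that it returns to $A$ almost surely. Let $0=T_0<T_1<\cdots$ be the visits to $A$. For a real measurable function $f$, put
$$s_j=T_j-T_{j-1},\qquad \xi_j=\sum_{i=T_{j-1}+1}^{T_j}f(X_i),\qquad Z_n=\sum_{j\ge1:\ T_j\le n}\xi_j .$$
The pairs $(\xi_j,s_j)$ are i.i.d., but the two coordinates of a pair may depend on each other in any way.

Bertail and Clémençon [4] bounded the tail of $Z_n$ by truncating both coordinates and applying an Esscher transformation to the pairs. As in the inequality of Fuk and Nagaev [7], the result is an exponential term plus a term for the discarded blocks. Further regenerative upper bounds appear in [1], [2] and [11]. We determine how far the optimized form of such a bound can be from the true tail.

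Earlier lower bounds in this setting are of two kinds. The examples of Adamczak [1] and of Dedecker, Gouëzel and Merlevède [6] show that certain inequalities cannot be improved over a whole class of chains. The limit theorems of Chi [5], Tsirelson [14] and Zamparo [15] for renewal-reward processes fix the law of the blocks and let time tend to infinity. Converses valid for each law and each $n$ are known for independent summands, through the work of Hahn and Klass [8], which is the closest to ours, and of [9] and [10]. They do not cover $Z_n$, whose number of terms depends on the terms themselves.

We prove such converses for regenerative chains, with no assumption on the return times beyond finiteness. The answer differs from the independent case in two respects.

- Hahn and Klass recover the true tail from a truncated exponential bound up to a square, at the same level. For the regenerative bound no power suffices, even after doubling the level. The full exponent is recovered at three times the level, and in general no earlier.
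- The classical correction to a Chernoff bound $e^{-I}$ has order $I^{-1/2}$ (see [3], [13], and [5] for renewal-reward processes). Uniformly over chains, the correct order is $I^{-1}$.

Section 2 defines the regenerative bound, proves the converses and shows that they are optimal. The main lemma, a martingale estimate that takes the place of the local limit theorem used in [4], is proved in Section 3.

## 2 Converse Inequalities for Regenerative Markov Chains

Let $(\xi,s)$ be a generic pair. When they exist, write $\alpha=\mathbb E s$ and $\sigma_f^2=\mathbb E\xi^2$. Set
$$W_k=\xi_1+\dots+\xi_k,\qquad N(t)=\min\{k\ge0:T_k>t\}.$$
Fix an integer $n\ge1$ and put $N=N(n)$. This is a stopping time for the filtration $(\mathcal F_k)$ of the pairs, and $N\le n+1$. We have $Z_n=W_{N-1}$, and we define $Z_n^*=\max_{0\le k<N}W_k$.

For a sum $S$ of i.i.d. variables, Hahn and Klass [8] construct a function $F$ from the probability of a large summand and an exponential bound, and prove that
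$$cF(x)^2\le \mathbb P(S\ge x)\le 2F(x) \tag{1}$$
with an absolute constant $c>0$. Our aim is to find what replaces (1) for $Z_n$.

### 2.1 The regenerative bound

For a set $G$ of retained values of $(\xi,s)$, let
$$I_G(x)=\sup\Big\{\lambda x-\theta n:\ \lambda,\theta\ge0,\ \ \mathbb E\big[e^{\lambda\xi-\theta s}\,\mathbb I_{\{(\xi,s)\in G\}}\big]\le1\Big\}.$$
When nothing is discarded we write $I(x)$, and we call the pairs $(\lambda,\theta)$ in the supremum *admissible*. Define
$$B(x)=\inf_G\Big\{e^{-I_G(x)}+\mathbb P\big((\xi_j,s_j)\notin G\text{ for some }j<N\big)\Big\}, \tag{2}$$
where $G$ runs over the sets $\{\xi\le M_1,\ s\le M_2\}$ with $M_1,M_2\in(0,\infty]$.

For a pair in the definition of $I_G$, the process $e^{\lambda W_k-\theta T_k}\prod_{j\le k}\mathbb I_{\{(\xi_j,s_j)\in G\}}$ is a nonnegative supermartingale. It reaches $e^{\lambda x-\theta n}$ if $Z_n^*\ge x$ and no completed block is discarded. The maximal inequality therefore gives
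$$\mathbb P(Z_n\ge x)\le\mathbb P(Z_n^*\ge x)\le B(x)\le e^{-I(x)}. \tag{3}$$

This contains a bound of the type sought in [4]. Suppose that $\mathbb E\xi=0$ and $0<\sigma_f^2<\infty$. Since $s\ge1$, Bennett's estimate allows $\theta=\sigma_f^2(e^{\lambda M}-1-\lambda M)/M^2$ for $G=\{\xi\le M\}$. With $H(u)=(1+u)\log(1+u)-u$, we obtain
$$B(x)\le\exp\Big\{-\frac{n\sigma_f^2}{M^2}H\Big(\frac{Mx}{n\sigma_f^2}\Big)\Big\}+n\,\mathbb P(\xi>M).$$

### 2.2 Main result

For $0<\gamma\le1$, put
$$\Phi_\gamma(p)=88\big(8+\log(1/p)\big)\,p^\gamma,\qquad \Phi_\gamma(0)=0 .$$
Let $w\ge0$ be any number such that
$$\mathbb P\Big(\min_{0\le k<N}W_k<-w\Big)\le\frac12. \tag{4}$$

**Theorem 1** *Consider a chain started from a recurrent atom. Let $n\ge1$, $x>0$ and $0<\gamma\le1$.*

*(i) If $\xi\le M$ almost surely for a constant $M>0$, then*
$$e^{-I(x+(1+\gamma)M)}\le\Phi_\gamma\big(\mathbb P(Z_n^*>x)\big). \tag{5}$$
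*If moreover $\mathbb E\xi\ge0$, then (5) holds with $Z_n$ in place of $Z_n^*$.*

*(ii) Without any assumption on the law of the blocks,*
$$B\big((2+\gamma)x+5w\big)\le3\,\Phi_\gamma\big(\mathbb P(Z_n>x)\big). \tag{6}$$

We comment on the statement before proving it.

**Remark 1** (ON THE SIZE OF THE LOSSES) If $\mathbb E\xi=0$ and $\sigma_f^2<\infty$, Doob's inequality and Wald's identity show that $w=\sigma_f(2\mathbb EN)^{1/2}$ satisfies (4). Lorden's inequality [12] gives $\mathbb EN\le n/\alpha+\mathbb Es^2/\alpha^2$. Under the moment assumptions of [4], $w$ is thus on the scale of the central limit theorem.

For $c>1$ we have $I_G(cy)\ge cI_G(y)$. Using this in Step 4 below removes the logarithm:
$$B\big(c(3x+5w)\big)\le C_c\,\mathbb P(Z_n>x),$$
where $C_c$ depends only on $c$.

**Remark 2** (ON OTHER INITIAL LAWS AND THE FULL SUM) Start the chain from a law $\nu$, and let $\tau_A\ge1$ be its first visit to $A$. Given $\tau_A=r<n$, the block sum studied in [4] has the law of $Z_{n-r}$, so Theorem 1 applies conditionally.

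Lower bounds also pass to the full sum. Let $v\ge0$ and $r<n$. Suppose that $\mathbb P_\nu(\tau_A\le r,\ \sum_{i=1}^{\tau_A}f(X_i)\ge-v)\ge1/2$ and that $\mathbb P(\sum_{i=1}^kf(X_i)\ge-v)\ge1/2$ for all $k\le n$. Apply the strong Markov property at $\tau_A$, and again when the accumulated block sums first exceed $x+2v$. This yields
$$\mathbb P_\nu\Big(\sum_{i=1}^nf(X_i)>x\Big)\ge\frac14\,\mathbb P(Z^*_{n-r}>x+2v).$$

**Proof of Theorem 1.** The first three steps prove (i), and the fourth deduces (ii). We use only that the pairs are i.i.d. with $s\ge1$.

**Step 1: change of measure.** Assume that $\xi\le M$, and let $\Omega_x=\{Z_n>x\}$. Let $L>0$ be such that either $\mathbb P(Z_n^*>x)\le e^{-L}$, or $\mathbb E\xi\ge0$ and $\mathbb P(\Omega_x)\le e^{-L}$. In both cases $\mathbb P(\Omega_x)\le e^{-L}$. We shall find an admissible pair such that
$$\lambda\le L/M,\qquad b:=\lambda(x+2M)-\theta n\ \ge\ L-\log\big(88(L+8)\big). \tag{7}$$

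Put $\lambda_1=L/M$. If $\mathbb Ee^{\lambda_1\xi}\le1$, the pair $(\lambda_1,0)$ satisfies (7). Otherwise, let $\lambda_0<\lambda_1$ be the largest point of $[0,\lambda_1]$ at which $\mathbb Ee^{\lambda\xi}\le1$.

The function $\mathbb Ee^{\lambda\xi-\theta s}$ is continuous on $[0,\infty)^2$, and decreases strictly to $0$ in $\theta$. Hence, for $\lambda\in[\lambda_0,\lambda_1]$, the equation
$$\mathbb Ee^{\lambda\xi-\theta s}=1$$
has a unique root $\theta=\theta(\lambda)\ge0$. This root is continuous in $\lambda$, and $\theta(\lambda_0)=0$.

Let $\mathbb P_\lambda$ be the law under which the pairs are i.i.d. with density $e^{\lambda\xi-\theta s}$ relative to their original law. This tilt is classical (see [5], [14]). Put
$$V_k=\lambda W_k-\theta T_k,\qquad Y_k=e^{b-V_k}.$$
At any bounded stopping time $\rho$, the density of $\mathbb P_\lambda$ on $\mathcal F_\rho$ is $e^{V_\rho}$. In particular,
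$$\mathbb E_\lambda[Y_N\mathbb I_{\Omega_x}]=e^b\,\mathbb P(\Omega_x)\le e^{b-L}. \tag{8}$$
Outside $\Omega_x$ we have $W_N\le x+M$. Since $T_N>n$ and $\theta\ge0$, it follows that
$$Y_N\ge e^{\lambda M}\quad\text{on }\Omega_x^c. \tag{9}$$

**Step 2: choice of the tilt.** Instead of matching a mean, we match a smoothed median. Let
$$g(y)=(1-y)_+^2,\qquad u(\lambda)=\mathbb E_\lambda\, g(Y_N)=\mathbb E\big[e^{V_N}g(Y_N)\big].$$
Since $V_N\le\lambda_1M(n+1)$, the function $u$ is continuous on $[\lambda_0,\lambda_1]$. So at least one of the following three cases occurs.

*Case 1: $u(\lambda_1)<1/2$.* Take $\lambda=\lambda_1$. By (9),
$$\mathbb P_\lambda(\Omega_x^c)=\mathbb E[e^{V_N}\mathbb I_{\Omega_x^c}]\le e^{b-\lambda_1M}=e^{b-L}.$$
Using $1-g(y)\le\min(1,2y)$ and (8), we get
$$\tfrac12<2\,\mathbb E_\lambda[Y_N\mathbb I_{\Omega_x}]+\mathbb P_\lambda(\Omega_x^c)\le3e^{b-L}.$$
Thus $b\ge L-\log6$, and (7) holds.

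*Case 2: $u(\lambda_0)>1/2$.* This cannot happen when $\mathbb E\xi\ge0$. Indeed, $\xi$ is not almost surely zero, so in that situation $\mathbb Ee^{\lambda\xi}>1$ for all $\lambda>0$. Then $\lambda_0=0$ and $u(0)=g(1)=0$.

We therefore have $\mathbb P(Z_n^*>x)\le e^{-L}$. Take $\lambda=\lambda_0$, so that $\theta=0$. By (9), $g(Y_N)$ vanishes outside $\Omega_x$, so $\mathbb P_\lambda(\Omega_x)>1/2$. Let $\rho$ be the first $k$ with $W_k>x$. The event $\{\rho<N\}=\{Z_n^*>x\}$ contains $\Omega_x$, and on it $V_\rho\le\lambda(x+M)\le b$. Hence
$$e^{-L}\ge\mathbb P(\rho<N)=\mathbb E_\lambda\big[e^{-V_\rho}\mathbb I_{\{\rho<N\}}\big]\ge\tfrac12e^{-b},$$
and (7) holds again.

*Case 3: $u(\lambda)=1/2$ for some $\lambda$.* Here (7) is given by the next lemma, proved in Section 3.

**Lemma 2** (BOUND AT A MEDIAN TILT) *In the setting of Step 1, if $u(\lambda)=1/2$, then $b\ge L-\log(88(L+8))$.*

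**Step 3: lowering the level.** The pair in (7) satisfies $\lambda M\le L$. Therefore
$$I\big(x+(1+\gamma)M\big)\ge b-(1-\gamma)\lambda M\ge\gamma L-\log\big(88(L+8)\big). \tag{10}$$
Let $p$ be the probability in either version of (i). If $0<p<1$, take $L=\log(1/p)$. If $p=0$, let $L\to\infty$. If $p=1$, there is nothing to prove. This establishes (i).

**Step 4: truncation.** The blocks are now arbitrary, and $p=\mathbb P(Z_n>x)$. Since $B\le1$, we may assume that $p<1/2$.

We first use Ottaviani's argument. Stop at the first $k<N$ with $W_k>x+w$. The subsequent blocks form an independent copy of the sequence, and at most $n$ units of time remain. By (4), the event $Z_n>x$ then has conditional probability at least $1/2$. Thus
$$\mathbb P(Z_n^*>x+w)\le2p. \tag{11}$$

Set $M=x+2w$. Let $J$ be the first index with $\xi_J>M$, and let $\zeta$ be the first index with $W_\zeta<-w$. If $J<N$ and $J\le\zeta$, then $W_J>x+w$. On the other hand, restarting at $\zeta$ gives
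$$\mathbb P(\zeta<J<N)\le\mathbb P(\zeta<N)\,\mathbb P(J<N)\le\tfrac12\mathbb P(J<N).$$
By (11), $\mathbb P(J<N)\le2p+\frac12\mathbb P(J<N)$, that is, $\mathbb P(J<N)\le4p$.

Finally, consider the pairs $(\min(\xi_j,M),s_j)$. They also satisfy (11), and any $(\lambda,\theta)$ admissible for them is allowed in the definition of $I_G$ for $G=\{\xi\le M\}$. Apply (10) to them at level $x+w$ with $e^{-L}=2p$, letting $L\to\infty$ if $p=0$. Since $x+w+(1+\gamma)M\le(2+\gamma)x+5w$, we obtain
$$e^{-I_G((2+\gamma)x+5w)}\le\Phi_\gamma(2p)\le2\Phi_\gamma(p).$$
Adding $\mathbb P(J<N)\le4p\le\Phi_\gamma(p)$ proves (6). $\square$

For centered blocks, the case $\gamma=1$ gives an explicit lower bound.

**Corollary 3** *Assume that $\mathbb E\xi=0$ and $\xi\le M$, with $M>0$. Let $x>0$ and $y=x+2M$. For every finite $D\ge I(y)$,*
$$\frac{e^{-D}}{101(D+14)}\le\mathbb P(Z_n>x)\le e^{-I(x)}. \tag{12}$$
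*Suppose also that $|\xi|\le M$, $\alpha<\infty$ and $\sigma^2:=\sigma_f^2/\alpha>0$. If $\delta:=My/(n\sigma^2)\le1/10$, one may take*
$$D=e^{4\delta}\frac{y^2}{2n\sigma^2}.$$

**Proof.** The upper bound is (3). By Theorem 1, $L=-\log\mathbb P(Z_n>x)$ is finite and
$$L\le D+\log\big(88(L+8)\big)\le D+7+L/8.$$
Hence $88(L+8)\le101(D+14)$, and the first of these two inequalities gives the lower bound in (12).

For the second claim, Jensen's inequality shows that
$$e^v-1-v=v^2\int_0^1(1-t)e^{tv}\,dt\ge\tfrac12v^2e^{v/3}.$$
An admissible pair satisfies $1\ge\mathbb E[e^{\lambda\xi}(1-\theta s)]$. Therefore $\theta\alpha e^{\lambda M}\ge\frac12\lambda^2\sigma_f^2e^{-\lambda M/3}$, that is,
$$\theta\ge\tfrac12\sigma^2\lambda^2e^{-4\lambda M/3}.$$
Let $\lambda_*=3y/(n\sigma^2)$. If $\lambda\le\lambda_*$, then $\lambda y-\theta n\le\lambda y-\frac12n\sigma^2\lambda^2e^{-4\delta}\le D$. If $\lambda>\lambda_*$, the pair $(\lambda_*,\theta\lambda_*/\lambda)$ is admissible by Jensen's inequality, so $\theta n\ge\frac32e^{-4\delta}\lambda y\ge\lambda y$. Thus $I(y)\le D$. $\square$

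When nothing is truncated, the Gaussian part of the exponent in [4, Theorem 1] is $x^2/(2n(1+|\tilde\rho|)\sigma_f^2)$, where $\tilde\rho$ is the correlation of $\xi$ and $s$. Corollary 3 shows that, for chains started from the atom, this exponent can be multiplied by at most $(1+o(1))\,\alpha(1+|\tilde\rho|)$. This holds uniformly over such chains in the range $\sigma\sqrt n\ll x\ll n\sigma^2/M$.

### 2.3 Optimality

By an *example* we mean an irreducible aperiodic chain on a finite set, together with an atom, a horizon $n$, a level $x>0$, and a function $f$ of stationary mean zero such that $|f|\le1$ and $|\xi|\le M=1$. In the next statement, $p=\mathbb P(Z_n^*>x)$. Its inequalities remain true with the smaller probability $\mathbb P(Z_n>x)$ in place of $p$.

**Theorem 4** *(i) Let $0<\varepsilon\le\gamma\le1$ and $C>0$. There are $c>0$ and a sequence of examples, with $0<p\to0$ and with $w$ satisfying (4), such that*
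$$\min\Big\{e^{-I(x+(1+\gamma-\varepsilon)M)},\ B\big((2+\gamma-\varepsilon)x+Cw\big)\Big\}\ge c\,p^{\gamma-\varepsilon/2}.$$

*(ii) For every $\kappa\ge0$ there is a sequence of examples, with $0<p\to0$, such that*
$$e^{-I(x+\kappa M)}\ge2^{-\kappa-5}\,p\log(1/p).$$

By (i), the constants $1+\gamma$ and $2+\gamma$ in Theorem 1 cannot be lowered, whatever power of $\log(1/p)$ is allowed. Taking $\varepsilon=\gamma$ small shows that no inequality $B(2x+Cw)\le C'p^\beta$ with $\beta>0$ holds for all chains. Thus (1) has no analogue for $B$. By (ii), the prefactor in (12) has the right order, even if $2M$ is replaced by any larger fixed multiple of $M$.

The constructions adapt the familiar integrality gap of a knapsack problem with two constraints. Here the constraints are time and logarithmic probability, and the exponential bound behaves as though fractions of blocks could be used.

**Proof.** Any finite list of block types $(\xi^{(i)},s^{(i)})$ with probabilities $p_i>0$ comes from a finite irreducible chain, as follows. The states are $(i,r)$ with $1\le r\le s^{(i)}$. The chain increases $r$ by one until $r=s^{(i)}$, and then jumps to $(j,1)$ with probability $p_j$. The states $(i,s^{(i)})$ form the atom, and $f(i,r)=\xi^{(i)}/s^{(i)}$. The chain is aperiodic if some type has length one, and $f$ is centered if $\mathbb E\xi=0$.

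(i) Fix an integer $K\ge8/\varepsilon$, and put $n=2K-1$, $x=1$ and $\eta=\gamma-\varepsilon/2$. For $0<q\le a\le1/4$, use the following types.

| $\xi$ | $s$ | probability |
|---|---|---|
| $1$ | $K$ | $a$ |
| $1$ | $1$ | $q$ |
| $-(a+q)/(1-a-q)$ | $1$ | $1-a-q$ |

Then $\mathbb E\xi=0$ and $\xi\ge-4a$, so $w=4na$ satisfies (4). Fix $a$ so small that $Cw\le\varepsilon/4$, and let $q\to0$.

The event $Z_n^*>1$ requires two completed blocks with sum $1$. Two long blocks do not fit in time $n$, so one of the first $n$ blocks must be of the second type. Hence $q^2\le p\le nq$.

Every admissible pair satisfies
$$\lambda-\theta K\le\log(1/a),\qquad\lambda-\theta\le\log(1/q). \tag{13}$$
Add these inequalities with weights $(n-\eta)/K\le2$ and $\eta$. This gives $e^{-I(y)}\ge a^2q^\eta$ for all $y\le y_*$, where
$$y_*=\eta+\frac{n-\eta}{K}=2+\eta-\frac{1+\eta}{K}\ge2+\gamma-\frac{3\varepsilon}4 .$$

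If $M_1<1$ or $M_2<K$ in (2), the long type is discarded, and the second term of (2) is at least $a$. Otherwise nothing is discarded. Thus, for $y\le y_*$, both $e^{-I(y)}$ and $B(y)$ are at least $a^2q^\eta\ge a^2n^{-\eta}p^\eta$. The two levels in the statement are at most $y_*$, which proves (i).

(ii) Let $(\xi,s)$ equal $(1,1)$ or $(-1,K)$, with probability $1/2$ each. Take $n=2K-1$ and an integer $x\ge3$. Put $y=x+\kappa$, and assume $K$ so large that $n\ge y+1$.

If $Z_n^*>x$, the first $x+1$ blocks are completed by time $n$, so at most one of them is long. Therefore
$$0<p\le(x+2)2^{-x-1}<1/e,\qquad p\log(1/p)\le(x+2)^22^{-x-1}. \tag{14}$$

Define the positive numbers $j=(n-y)/(K+1)$ and $i=y+j$, so that $i-j=y$ and $i+jK=n$. For an admissible pair, the numbers $v_1=\frac12e^{\lambda-\theta}$ and $v_2=\frac12e^{-\lambda-\theta K}$ satisfy $v_1+v_2\le1$. Hence
$$e^{\lambda y-\theta n}=2^{i+j}v_1^iv_2^j\le2^{i+j}\Big(\frac j{i+j}\Big)^j.$$
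As $K\to\infty$ we have $j\to2$, and the right side tends to $2^{y+6}/(y+4)^2$. For $K$ large enough it follows that
$$e^{-I(y)}\ge(x+2)^22^{-y-6}.$$
Comparing with (14) and letting $x\to\infty$ proves (ii). $\square$

**Remark 3** (ON MORE GENERAL TRUNCATIONS) For $\gamma=1$, the constant $3$ remains optimal if $G$ in (2) may be any set. Take the three types of (i), now with $n=K$. A completed long block fills the whole horizon, so $p\le n^2q^2$. Discarding any type costs at least $q$.

If none is discarded, add the inequalities (13) with weights $1-\eta/n$ and $\eta$, where $1\le\eta<2$. This gives $e^{-I(1+\eta-\eta/n)}\ge aq^\eta$. So at levels arbitrarily close to $3$, every choice of $G$ gives a bound of at least $c\,p^{\eta/2}$. As before, $w$ is made negligible by taking $a$ small.

## 3 Technical Details – Proof of Lemma 2

We follow the martingale
$$U_k=\mathbb E_\lambda[g(Y_N)\mid\mathcal F_k],$$
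which takes values in $[0,1]$ and starts at $1/2$. We bound the variance it gains at each step, and the number of steps it needs to approach $\{0,1\}$. Both bounds involve the Hellinger distance between the two laws of a block, which cancels in their product.

We may assume that $b\le L$. Let $R$ have the $\mathbb P_\lambda$-law of $e^{-\lambda\xi+\theta s}$, independently of everything else, and let $\mathbb E_R$ denote integration over $R$. Then
$$\mathbb E_RR=1,\qquad R\ge e^{-\lambda M},\qquad h:=\mathbb E_R(\sqrt R-1)^2=2-2\,\mathbb E_R\sqrt R\le2 .$$
If $h=0$, then $Y_N=e^b$ is constant, and $g(Y_N)=1/2$ forces $Y_N<1$. By (9), $\Omega_x$ would be almost sure, contrary to $\mathbb P(\Omega_x)\le e^{-L}$. So $h>0$.

**An elementary inequality.** For $y,z\ge0$, put $r(y,z)=g(z)-g(y)-g'(y)(z-y)$. This is nonnegative because $g$ is convex. We claim that
$$\big(g(z)-g(y)\big)^2+2r(y,z)\le11\big(\sqrt z-\sqrt y\big)^2. \tag{15}$$
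The function $v\mapsto g(v^2)$ has Lipschitz constant $8/(3\sqrt3)<\sqrt3$. It is therefore enough to check that $r(y,z)\le4(\sqrt z-\sqrt y)^2$.

- If $y,z\le1$, then $r(y,z)=(z-y)^2\le4(\sqrt z-\sqrt y)^2$.
- If $y\ge1$, then $r(y,z)=(1-z)_+^2\le4(1-\sqrt z)_+^2\le4(\sqrt z-\sqrt y)^2$.
- If $y<1<z$, write $a=1-\sqrt y$ and $d=\sqrt z-1$. Since $1-y\le\min(2a,1)$,
$$r(y,z)=(1-y)^2+2(1-y)(2d+d^2)\le4a^2+8ad+2d^2\le4(a+d)^2.$$

This proves (15). Now define
$$\Psi(y)=\mathbb E_R\Big[\big(g(yR)-g(y)\big)^2+2\big(g(yR)-g(y)\big)\Big].$$
Since $\mathbb E_RR=1$, inequality (15) with $z=yR$ gives $0\le\Psi(y)\le11hy$. If $y\ge e^{\lambda M}$, then both $y$ and $yR$ are at least $1$, so $\Psi(y)=0$. By (9) and (8),
$$\mathbb E_\lambda\Psi(Y_N)\le11h\,\mathbb E_\lambda[Y_N\mathbb I_{\Omega_x}]\le11h\,e^{b-L}. \tag{16}$$

**The variance of one step.** For $t\in\mathbb R$ and $z\ge0$, let
$$\pi(t,z)=\mathbb E_\lambda\,g\big(ze^{-V_{N(t)}}\big).$$
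This function takes values in $[0,1]$, is convex in $z$, and equals $g(z)$ for $t<0$. Under $\mathbb P_\lambda$, the process $e^{-V_j}$ is a martingale, so $g(ze^{-V_j})$ is a submartingale. Optional sampling shows that $\pi(t,z)$ is nondecreasing in $t$. In particular, $\pi(t,z)\ge g(z)$.

On $\{N>k\}$, put $t=n-T_k$ and $R_{k+1}=e^{-\lambda\xi_{k+1}+\theta s_{k+1}}$. Independence of the blocks gives
$$U_k=\pi(t,Y_k),\qquad 0\le U_{k+1}=\pi(t-s_{k+1},Y_kR_{k+1})\le\pi(t,Y_kR_{k+1}).$$
The last inequality removes the time consumed by block $k+1$. This is why no assumption on the return times is needed.

Let $\Delta=\pi(t,Y_kR)-\pi(t,Y_k)$. By convexity, $\mathbb E_R\Delta\ge0$. Hence, on $\{N>k\}$,
$$\mathbb E_\lambda[U_{k+1}^2-U_k^2\mid\mathcal F_k]\le\mathbb E_R\Delta^2+2U_k\,\mathbb E_R\Delta\le\mathbb E_R[\Delta^2+2\Delta].$$
For each fixed value of $R$ we have $\Delta=\mathbb E_\lambda[g(Y_NR)-g(Y_N)\mid\mathcal F_k]$. By Jensen's inequality, the right side of the last display is therefore at most $\mathbb E_\lambda[\Psi(Y_N)\mid\mathcal F_k]$.

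On $\{N\le k\}$ we have $U_{k+1}=U_k$, so the same bound holds there. Summing over $k<m$ and using (16), we find that for every $m\ge1$,
$$\mathbb E_\lambda U_m^2-\tfrac14\le11\,mh\,e^{b-L}. \tag{17}$$

**The number of steps.** On $\{N\le m\}$ we have $U_m=g(Y_N)$, and (9) gives $U_m(1-U_m)\le2Y_N\mathbb I_{\Omega_x}$. On $\{N>m\}$ we have $U_m\ge g(Y_m)$, so
$$U_m(1-U_m)\le\min(1,2Y_m)\le\sqrt{2Y_m}.$$
Moreover, $\mathbb E_\lambda\sqrt{Y_m}=e^{b/2}(1-h/2)^m\le e^{(b-mh)/2}$.

Choose $m=\lceil(L+5)/h\rceil$, so that $L+5\le mh\le L+7$. Since $b\le L$ and $\sqrt2\,e^{-5/2}<1/8$, these bounds and (8) give
$$\mathbb E_\lambda[U_m(1-U_m)]\le2e^{b-L}+\tfrac18. \tag{18}$$

As $\mathbb E_\lambda U_m=1/2$, the left sides of (17) and (18) add up to $1/4$. Therefore
$$\tfrac18\le(11L+79)\,e^{b-L}\le11(L+8)\,e^{b-L},$$
which is the assertion of the lemma. $\square$
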